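\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage{fullpage}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Lower bounds for circulant Johnson-Lindenstrauss embeddings\\ with arbitrary generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
A circulant Johnson-Lindenstrauss (JL) embedding multiplies the data by a diagonal sign matrix and then by $k$ consecutive rows of a circulant matrix. With a Bernoulli generator it is known to miss the optimal dimension $O(\epsilon^{-2}\log n)$. We prove that no other choice of generator or signs repairs this. For large $n$, $d\geq\log n$ and $n^{-c}\leq\epsilon\leq 1/2$, where $c>0$ is an absolute constant, we construct one set of $n$ points in $\mathbb{R}^d$ on which every such embedding needs
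$$k\geq c\min\Big\{d,\ \epsilon^{-2}\big(\Lambda+(\log\log n)^{0.3}\big)\log n\Big\},\qquad \Lambda=\min\Big\{\log\frac{ed}{\log n},\ \frac{\log n}{\log(1/\epsilon)}\Big\}.$$
The embedding may depend on the points and may be followed by any linear map. For fixed $\epsilon$ and $n^{\Omega(1)}\leq d\leq n$ the bound is $\Omega(\log^2n)$, so in this range Gaussian generators are optimal among all generators, up to a constant factor. The $\Lambda$ term extends to matrices whose row space is nearly invariant under a permutation with long cycles, or invariant under a large abelian group permuting the coordinates freely.
\end{abstract}

\section{Introduction}\label{intro}
Call a linear map $f$ an \emph{$\epsilon$-embedding} of a set $X\subset\mathbb{R}^d$ if
\begin{equation}\label{emb}
(1-\epsilon)\|x-y\|_2^2\leq\|f(x)-f(y)\|_2^2\leq(1+\epsilon)\|x-y\|_2^2,\qquad x,y\in X.
\end{equation}
By the Johnson-Lindenstrauss (JL) lemma \cite{JL}, any $n$ points have an $\epsilon$-embedding into dimension $k=O(\epsilon^{-2}\log n)$, and this order is optimal over essentially the whole range in which it is nontrivial \cite{LN}. Dense random matrices attain it but are slow to apply. Hinrichs and Vyb\'{\i}ral \cite{HV} proposed to use a convolution instead. The following guarantee is known for their construction.

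\begin{theorem}[\cite{Vyb}; for this real form see also {\cite[Theorem 2]{ZC}}]\label{known}
Let $X$ be a set of $n\geq d$ points in $\mathbb{R}^d$, let $\epsilon\in(0,\frac12)$, and let $C\epsilon^{-2}\log^2n\leq k\leq d$, where $C$ is an absolute constant. Let $a$ be a standard Gaussian vector and $\varkappa$ an independent vector of random signs. Then $\frac{1}{\sqrt k}M_{a,k}D_\varkappa$ is an $\epsilon$-embedding of $X$ with probability at least $2/3$.
\end{theorem}

Here $D_\varkappa$ is the diagonal matrix with diagonal $\varkappa\in\{\pm1\}^d$, and the partial circulant matrix with \emph{generator} $a\in\mathbb{R}^d$ is
$$M_{a,k}=\big(a_{(j-i)\bmod d}\big)_{0\leq i<k,\ 0\leq j<d}.$$
It is a special case of a $k\times d$ Toeplitz matrix $T=(a_{j-i})$, where $a_{1-k},\dots,a_{d-1}$ are arbitrary real numbers.

The main question about this construction has been whether the second logarithm can be removed. Restricted isometry estimates \cite{KMR}, combined with \cite{KW}, replace it by $(\log\log n)^2\log^2d$. Zhang and Cheng \cite{ZC} state the bound $O(\epsilon^{-2}\log^{1+\alpha}n)$ when $\log^\alpha n>\log(d+k)$, which at best is $O(\epsilon^{-2}\log n\log d)$.\footnote{We do not use this bound. The exceptional set of signs in \cite[Theorem 2]{ZC} depends on the vector, and it is not included in the union bound over pairs that leads to their Corollary 1.} They also begin to vary the law of the generator, treating certain subgaussian distributions. In the other direction, Freksen and Larsen \cite{FL} proved that if $a$ and $\varkappa$ consist of independent random signs and $\epsilon$ is small, then $k=\Omega(\min\{d/n,\epsilon^{-2}\log^2n\})$ is necessary. Table \ref{tab} lists these bounds.

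\begin{table}[ht]
\begin{center}\begin{tabular}{c|c|c}\hline
work & generator & bound on $k$\\\hline
\cite{HV} & Gaussian or Bernoulli & $O(\epsilon^{-2}\log^3n)$\\\hline
\cite{Vyb} & Gaussian, $d\leq n$ & $O(\epsilon^{-2}\log^2n)$\\\hline
\cite{KMR}, \cite{KW} & subgaussian & $O(\epsilon^{-2}\log n\,(\log\log n)^2\log^2d)$\\\hline
\cite{FL} & Bernoulli & $\Omega(\min\{d/n,\ \epsilon^{-2}\log^2n\})$\\\hline
Theorem \ref{main} & arbitrary & $\Omega(\min\{d,\ \epsilon^{-2}(\Lambda+(\log\log n)^{0.3})\log n\})$\\\hline
\end{tabular}\end{center}
\caption{Upper and lower bounds for circulant JL embeddings; $\Lambda$ is defined in (\ref{Lam})}\label{tab}
\end{table}

The proof in \cite{FL} computes moments of one particular distribution. It leaves open whether a better generator would reach the optimal dimension. Natural candidates are generators with flat spectrum, algebraic sequences, and generators optimized for the data at hand.

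\subsection{Main results}
We show that the loss is caused by the circulant structure itself. Throughout, logarithms are natural, and $c,C$ denote positive absolute constants whose values may change from line to line. Put
\begin{equation}\label{Lam}
\Lambda=\min\Big\{\log\frac{ed}{\log n},\ \frac{\log n}{\log(1/\epsilon)}\Big\}.
\end{equation}

\begin{theorem}[Main result]\label{main}
There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\geq n_0$, $d\geq\log n$ and $n^{-c}\leq\epsilon\leq\frac12$. Then there is a set $X\subset\mathbb{R}^d$ of at most $n$ points such that, whenever $T$ is a real $k\times d$ Toeplitz matrix, $B$ is a real matrix with $k$ columns, $\varkappa\in\{\pm1\}^d$, and $BTD_\varkappa$ is an $\epsilon$-embedding of $X$, we have
\begin{equation}\label{mainineq}
k\geq c\min\Big\{d,\ \epsilon^{-2}\big(\Lambda+(\log\log n)^{0.3}\big)\log n\Big\}.
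\end{equation}
\end{theorem}

\begin{remark}
The set $X$ depends only on $n,d,\epsilon$. Below the bound (\ref{mainineq}), the success probability on $X$ is therefore zero for every joint law of generator and signs. Moreover, unless $k\geq cd$, the ratio $k/(\epsilon^{-2}\log n)$ must tend to infinity with $n$, however $d$ and $\epsilon$ vary within the stated range.
\end{remark}

For $d\geq\log^2n$ we have $\log(ed/\log n)\geq\frac12\log d$. Together with Theorem \ref{known}, this gives the following corollary.

\begin{corollary}\label{cor1}
(i) In Theorem \ref{main}, if $d\geq\log^2n$ and $\log d\leq\log n/\log(1/\epsilon)$, then
$$k\geq c\min\{d,\ \epsilon^{-2}\log n\log d\}.$$
(ii) Fix $\epsilon\in(0,\frac12)$ and $\theta\in(0,1]$, and let $n^\theta\leq d\leq n$ with $n$ large. The least $k$ such that every set of $n$ points in $\mathbb{R}^d$ has an $\epsilon$-embedding of the form $M_{a,k}D_\varkappa$ is $\Theta(\log^2n)$.
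\end{corollary}

Thus, in the range of (i), no generator improves on the order $\epsilon^{-2}\log n\log d$ aimed at in \cite{ZC} while keeping $k=o(d)$. In the range of (ii), tailoring the generator to the data gains at most a constant factor in the worst case.

\begin{remark}
Because of the factor $B$, Theorem \ref{main} also covers subsampled Fourier transforms with any set of $m$ frequencies. Indeed, the real and imaginary parts of these rows span the row space of $M_{a,k}$ with $k\leq2m$, where $\hat a$ is the indicator of the chosen frequencies and their negatives. For fixed $\epsilon$ and $\log^2n\leq d\leq n$, random frequencies give $k=O(\log n\log d\,(\log\log n)^2)$ by \cite{HR} and \cite{KW}, and \cite{BIK} removes one factor $\log\log n$. Our lower bound in this range is $\Omega(\log n\log d)$, so it is sharp up to a factor $\log\log n$.
\end{remark}

\subsection{Extension}
The property of $M_{a,k}$ behind Theorem \ref{main} is that a cyclic shift enlarges its row space by at most one dimension. The $\Lambda$ term persists for other symmetries of the row space, exact or approximate. A permutation $S$ of the coordinates acts on $\mathbb{R}^d$ by $Se_i=e_{S(i)}$. A group permutes the coordinates \emph{freely} if no element other than the identity fixes a coordinate.

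\begin{theorem}\label{ext}
Let $n,d,\epsilon$ be as in Theorem \ref{main}, and put $\Lambda^+=\Lambda+\log(1/\epsilon)$.

(A) Let $S$ be a permutation of the coordinates whose cycles all have length at least $2\Lambda^+$. There is a set $X\subset\mathbb{R}^d$ of at most $n$ points with the following property. If the rows of a matrix $A$ lie in a subspace $R\subset\mathbb{R}^d$ with $\dim R=k$ and $\dim(R+SR)\leq k+r$, and $AD_\varkappa$ is an $\epsilon$-embedding of $X$ for some signs $\varkappa$, then
\begin{equation}\label{extA}
k+r\Lambda^+\geq c\min\{d,\ \epsilon^{-2}\Lambda\log n\}.
\end{equation}

(B) Let $\Gamma$ be an abelian group of order $g$ that permutes the coordinates freely. There is a set $X\subset\mathbb{R}^d$ of at most $n$ points with the following property. If the rows of $A$ lie in a $\Gamma$-invariant subspace of $\mathbb{R}^d$ of dimension $k$, and $AD_\varkappa$ is an $\epsilon$-embedding of $X$ for some signs $\varkappa$, then
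\begin{equation}\label{extB}
k\geq c\min\Big\{d,\ \min\Big\{1,\frac{g}{\Lambda^+}\Big\}\,\epsilon^{-2}\Lambda\log n\Big\}.
\end{equation}
\end{theorem}

For fixed $\epsilon$ and $\log^2n\leq d\leq n$, both $\Lambda$ and $\Lambda^+$ have order $\log d$, and the bounds simplify.

\begin{corollary}\label{cor2}
Fix $\epsilon\in(0,\frac12]$ and let $\log^2n\leq d\leq n$ with $n$ large. There is $c_\epsilon>0$ such that in case (A) either $r\geq c_\epsilon\log n$ or $k\geq c_\epsilon\log n\log d$, and in case (B) we have $k\geq c_\epsilon\min\{g,\log d\}\log n$.
\end{corollary}

\begin{remark}
The threshold for $r$ in Corollary \ref{cor2} is sharp, since a dense JL matrix has $r\leq k=O(\log n)$. The bound in case (B) is sharp for $g\leq\log d$. To see this, write $\mathbb{R}^d=\mathbb{R}^{d/g}\otimes\mathbb{R}^\Gamma$ and use $A_0\otimes I_g$, where $A_0$ is a dense JL matrix for the $gn$ slices of the points.
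\end{remark}

\begin{remark}
With $S$ the cyclic shift, (A) applies to every matrix of displacement rank at most $r$, meaning that $\rank(AS-WA)\leq r$ for some $W$. Examples are stacks of $r$ partial circulant matrices and circulant matrices restricted to $r$ runs of consecutive rows. The matrices $(v,Wv,\dots,W^{d-1}v)$ of linear time-invariant systems have $r\leq1$. Part (B) applies to any set of rows of the Walsh-Hadamard matrix, and to square circulant matrices placed side by side.
\end{remark}

\section{Proof of Theorem \ref{main}}
The proof has four steps. The first turns the embedding property into a near-isometry on a small family of coordinate subspaces, which eliminates the signs. The second cuts the coordinates into blocks of length $b$ and shows that a Toeplitz matrix splits approximately into $b$ matrices, one per frequency, of average rank $O(1+k/b)$. The third shows that for short blocks many of these matrices must have large rank, which gives the $\Lambda$ term. The fourth treats blocks much longer than $\log n$ and gives the remaining term.

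Vectors supported on short intervals are also the hard instances in \cite{FL}, and the net argument of Step 1 is as in \cite{BDDW}. Step 3 combines the tensor power method of Welch \cite{Welch} and Alon \cite{Alon} with the theorem of K\H{o}v\'ari, S\'os and Tur\'an \cite{KST}. Step 4 uses a form of Szemer\'edi's cube lemma \cite{Sze}. Testing against product polynomials on cubes is familiar from the theory of $\Lambda(p)$ sets \cite{FP}.

We write
$$A=BT,\qquad \Delta=A^TA-I,\qquad \delta=1.1\,\epsilon\leq0.55,\qquad s=\lfloor(\log n)/100\rfloor.$$
For a square matrix $M$, $M_J$ is its principal submatrix on the index set $J$, and $\|M\|$ is its spectral norm.

\medskip
\textbf{Step 1: The point set.}
Call a family of sets of coordinates \emph{admissible} if it has at most $n^{1/2}$ members, each of size at most $4s$. Steps 3 and 4 each specify one admissible family, depending only on $n,d,\epsilon$. For every member $J$ of either family, take a $\frac1{22}$-net of the unit sphere of $\mathbb{R}^J$ with at most $45^{4s}$ points. Let $X$ consist of these nets and the origin. Then $|X|\leq1+2n^{1/2}45^{4s}\leq n$.

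The norm of a Hermitian matrix is at most $(1-2\eta)^{-1}$ times the largest modulus of its quadratic form on an $\eta$-net of the sphere. So (\ref{emb}) with $y=0$ gives $\|(D_\varkappa\Delta D_\varkappa)_J\|\leq\delta$. Conjugation by signs preserves this norm, and hence
\begin{equation}\label{rip}
\|\Delta_J\|\leq\delta\qquad\text{for every member $J$ of either family.}
\end{equation}
Since $\Delta$ is real symmetric, we may apply (\ref{rip}) to complex vectors as well.

\medskip
\textbf{Step 2: Decoupling the frequencies.}
Consider $L$ disjoint blocks of $b$ coordinates, each identified with an abelian group $\Gamma_0$ of order $b$. In this section the blocks are $\{lb,\dots,lb+b-1\}$ for $0\leq l<L$, and $\Gamma_0=\mathbb{Z}_b$. Other choices are used in Section \ref{secext}.

Let $A'$ consist of the columns of $A$ that belong to the blocks. For $u\in\mathbb{C}^L$ and $z\in\mathbb{C}^b$, let $u\otimes z$ be the vector whose $l$-th block is $u_lz$. Let $U_\tau$, $\tau\in\Gamma_0$, be translation by $\tau$ inside every block. Let $\chi_\omega$ run over the $b$ characters of $\Gamma_0$, scaled to unit Euclidean norm. For $\mathbb{Z}_b$ this means $\chi_\omega(j)=b^{-1/2}\mathrm{e}(\omega j/b)$, where $\mathrm{e}(x)=\exp(2\pi\sqrt{-1}\,x)$. Define positive semidefinite $L\times L$ matrices $G_\omega$ by
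\begin{equation}\label{Gdef}
u^*G_\omega u=\|A'(u\otimes\chi_\omega)\|_2^2 .
\end{equation}

\begin{lemma}\label{avg}
Suppose that every column of $A'$ has squared norm at least $2/5$. Let $V\subset\mathbb{C}^{bL}$ be a subspace with the following property:
\begin{quote}
$(*)$ for each $\tau\in\Gamma_0$ there is a coordinate projection $\Pi_\tau$, keeping at least $bL/2$ coordinates, such that $\Pi_\tau U_\tau y\in V$ for every row $y$ of $A'$.
\end{quote}
Then there are matrices $0\preceq H_\omega\preceq G_\omega$ such that
\begin{equation}\label{Hs}
\sum_\omega\rank H_\omega\leq\dim V,\qquad\sum_\omega\tr H_\omega\geq bL/5.
\end{equation}
\end{lemma}

\begin{proof}
Let $P_V$ be the orthogonal projection onto $V$, and let $v=U_\tau y$ for a row $y$. Since $\Pi_\tau v\in V$, we have $\|v-P_Vv\|_2\leq\|v-\Pi_\tau v\|_2$, that is, $\|P_Vv\|_2\geq\|\Pi_\tau v\|_2$. The sum of $\|\Pi_\tau U_\tau y\|_2^2$ over all rows is a sum of at least $bL/2$ squared column norms. Hence
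$$\tr\big(P_V\,U_\tau A'^TA'U_\tau^{-1}\big)\geq bL/5 .$$
The same bound holds for the average $\bar G=\frac1b\sum_\tau U_\tau A'^TA'U_\tau^{-1}$. By orthogonality of characters, $\bar G$ is block diagonal in the basis $e_l\otimes\chi_\omega$, with diagonal blocks $G_\omega$. By Ky Fan's maximum principle, the $\dim V$ largest eigenvalues of $\bar G$ sum to at least $bL/5$. Diagonalize each $G_\omega$, keep these eigenvalues, and replace the others by zero. This defines $H_\omega$.
\end{proof}

\begin{lemma}\label{toep}
For $A=BT$ and consecutive blocks, $(*)$ holds with $\dim V\leq2k+b$.
\end{lemma}

\begin{proof}
Extend the sequence $(a_j)$ by zero to all integers, and put $y_i=(a_{j-i})_{0\leq j<bL}$. The rows of $A'$ are linear combinations of $y_0,\dots,y_{k-1}$. Let $h=\lceil b/2\rceil$, and let $\Pi$ keep the positions $h-1,\dots,b-1$ of each block. For $0\leq\tau<h$, no entry that wraps around under $U_\tau$ lands in these positions. Therefore
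$$\Pi U_\tau y_i=\Pi y_{i+\tau}\in V_0:=\operatorname{span}\{\Pi y_0,\dots,\Pi y_{k+h-2}\},\qquad0\leq i<k.$$
Take $\Pi_\tau=\Pi$ for these $\tau$. For $h\leq\tau<b$ take $\Pi_\tau=U_h\Pi U_h^{-1}$, so that $\Pi_\tau U_\tau y_i=U_h\Pi U_{\tau-h}y_i\in U_hV_0$. The space $V=V_0+U_hV_0$ has dimension at most $2(k+h-1)\leq2k+b$.
\end{proof}

\medskip
\textbf{Step 3: Short blocks.}
We need a lower bound on the number of rows of a restricted isometry which survives when only a constant fraction of the trace is retained.

\begin{lemma}\label{rk}
There is an absolute constant $K\geq2$ with the following property. Let $0<\delta\leq0.6$, and let the positive integers $t,L$ and the real number $\ell$ satisfy
$$1\leq\ell\leq\log(L/t),\qquad t\geq\min\{\ell,\ K\log(1/\delta)\}.$$
Let $0\preceq H\preceq G$ be $L\times L$ matrices with $\tr H\geq L/10$, and suppose that $\|(G-I)_P\|\leq\delta$ whenever $|P|\leq2t$. Then
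$$\rank H\geq c\min\{L,\ \delta^{-2}t\ell\}.$$
\end{lemma}

\begin{proof}
Let $m=\rank H$ and $p=\lceil\ell/t\rceil$. We estimate $\Sigma=L^{-2}\sum_{i,j}|G_{ij}|^{2p}$ from both sides.

By the Schur product theorem, the entrywise powers satisfy $0\preceq H^{\circ p}\preceq G^{\circ p}$, so $\|H^{\circ p}\|_F\leq\|G^{\circ p}\|_F$. The matrix $H^{\circ p}$ is a Gram matrix of symmetric $p$-tensors over $\mathbb{C}^m$, so its rank is at most $\binom{m+p-1}{p}$. By convexity its trace is at least $10^{-p}L$. The inequality $(\tr M)^2\leq\rank(M)\|M\|_F^2$ now gives
\begin{equation}\label{welch}
\Sigma\geq100^{-p}\binom{m+p-1}{p}^{-1}.
\end{equation}

Call an off-diagonal entry of $G$ \emph{large} if its modulus exceeds $\delta/\sqrt t$. The squared moduli of any $t$ or fewer off-diagonal entries of one row sum to at most $\delta^2$. So each row has fewer than $t$ large entries, and their squared moduli sum to at most $1$. The diagonal entries are at most $2$. Diagonal and large entries together thus contribute at most $5^p/L$ to $\Sigma$.

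For an integer $1\leq v\leq t$ and a fourth root of unity $\zeta$, mark the pairs $i\neq j$ with $\operatorname{Re}(\zeta G_{ij})>\delta/\sqrt{tv}$. No submatrix with $t$ rows and $v$ columns is fully marked. Otherwise, testing $G-I$ on the indicator vectors of its row set and column set would contradict the hypothesis. By \cite{KST}, an $L\times L$ matrix with no fully marked $t\times v$ submatrix has at most $(t-1)^{1/v}L^{2-1/v}+(v-1)L$ marked entries. So the marked fraction is at most $2(t/L)^{1/v}\leq2e^{-\ell/v}$. Summing over $\zeta$, we obtain, for a uniformly random pair $(i,j)$,
\begin{equation}\label{kst}
\mathbb{P}\Big(i\neq j,\ |G_{ij}|^2>\frac{2\delta^2}{tv}\Big)\leq8e^{-\ell/v}.
\end{equation}
Let $Z=t\ell|G_{ij}|^2/(4\delta^2)$ if the entry is off-diagonal and not large, and $Z=0$ otherwise. Then $Z\leq\ell/4$. For $p\leq y\leq\ell$, the integer $v=\lfloor\ell/y\rfloor$ lies in $[1,t]$ and satisfies $v\geq\ell/(2y)$. So (\ref{kst}) gives $\mathbb{P}(Z>y)\leq8e^{-y}$, and this bound is trivial for $y>\ell$. Hence $\mathbb{E}Z^p\leq p^p+8\,p!\leq9p^p$. Combining with (\ref{welch}), we get
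\begin{equation}\label{both}
100^{-p}\binom{m+p-1}{p}^{-1}\leq\frac{5^p}{L}+9\Big(\frac{4\delta^2p}{t\ell}\Big)^p .
\end{equation}

For $p=1$ this is the assertion. If $p\geq2$, then $t<\ell$, so $t\geq K\log(1/\delta)\geq K/2$ and $p\leq2\ell/t$. For large $K$ it follows that $L^{-1/p}\leq e^{-t/2}\leq\delta^2/t^2$. Take $p$-th roots in (\ref{both}) and use $\binom{m+p-1}{p}\leq(e(m+p)/p)^p$. This gives $1+m/p\geq c\,t^2/\delta^2$, with $c$ independent of $K$. For large $K$ the right side is at least $2$, and therefore $m\geq\frac c2\,pt^2/\delta^2\geq\frac c2\,t\ell/\delta^2$.
\end{proof}

Put $c_1=1/(1200K)$, and take the constant $c$ of Theorem \ref{main} to be at most $c_1$. Note that $\Lambda\geq1$. Define
\begin{equation}\label{par}
\lambda=\log(1/\epsilon),\qquad\ell=\max\{1,c_1\Lambda\},\qquad b_0=\lceil\ell+\lambda\rceil,\qquad t=\lfloor s/b_0\rfloor.
\end{equation}
We have $\ell\lambda\leq c_1\log n$, by the definition of $\Lambda$ and because $\epsilon\geq n^{-c}$. Also $b_0\leq3\max\{\ell,\lambda\}$ and $s\geq(\log n)/200$. Hence $s/b_0\geq2K\min\{\ell,\lambda\}\geq1$, and so
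$$t\geq K\min\{\ell,\lambda\}\geq\min\{\ell,K\log(1/\delta)\},\qquad s/2\leq tb_0\leq s.$$
With Section \ref{secext} in mind, we allow any block size $b\leq b_0$. The number of blocks is
\begin{equation}\label{Ldef}
L=\min\big\{\lceil te^{3b_0}\rceil,\ \lfloor d/(2b)\rfloor\big\}.
\end{equation}
Since $\lfloor d/(2b)\rfloor\geq d/(4b)\geq25\,td/\log n\geq te^{\Lambda}$ and $e^{3b_0}\geq e^\ell\epsilon^{-2}$, we have
$$\ell\leq\log(L/t),\qquad L\geq\min\{d/(4b),\ \delta^{-2}t\ell\}.$$

The first family consists of all unions of $2t$ blocks. Its members have size at most $2s$, and their number is at most $(eL/(2t))^{2t}\leq e^{8tb_0}\leq e^{8s}$. So it is admissible.

By (\ref{rip}), the columns of $A'$ have squared norm at least $0.45$, and $\|(G_\omega-I)_P\|\leq\delta$ for all $\omega$ and all $|P|\leq2t$. Let $V$ satisfy $(*)$, and take $H_\omega$ from Lemma \ref{avg}. Since $\tr H_\omega\leq\tr G_\omega\leq1.6L$, (\ref{Hs}) shows that $\tr H_\omega\geq L/10$ for at least $b/16$ frequencies. Applying Lemma \ref{rk} to each of them gives
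\begin{equation}\label{short}
\dim V\geq c\,b\min\{L,\ \delta^{-2}t\ell\}\geq c\min\Big\{d,\ \frac{b}{b_0}\,\epsilon^{-2}\Lambda\log n\Big\}.
\end{equation}
The derivation of (\ref{short}) used only (\ref{rip}) and $(*)$.

For Theorem \ref{main} take $b=b_0$. The matrix $A$ has rank at most $k$ and is injective on one block, so $b\leq k$. Lemma \ref{toep} provides $V$ with $\dim V\leq3k$, and we conclude that
\begin{equation}\label{first}
k\geq c\min\{d,\ \epsilon^{-2}\Lambda\log n\}.
\end{equation}

\medskip
\textbf{Step 4: Long blocks.}
When a block is much longer than $\log n$, the set $X$ cannot contain a net for it. We will show that $G_\omega$ is still well behaved for most $\omega$. The reason is that any large set of frequencies supports a nearly sparse vector.

Put $\rho=\pi^2/8$, and note that $2^{0.3}<\rho<2$. Call $\nu_1,\dots,\nu_q\in\mathbb{Z}_b$ \emph{independent} if $\sum_in_i\nu_i\neq0$ for all integers $n_i\in[-q,q]$ that are not all zero. A \emph{$q$-cube} is a set of frequencies $\omega_F=\omega_0+\sum_{i\in F}\nu_i$, $F\subset\{1,\dots,q\}$, with independent $\nu_i$.

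\begin{lemma}\label{cube}
Let $q\geq1$.

(i) Every set $\Omega\subset\mathbb{Z}_b$ of density at least $4b^{-2^{-q-1}}$ contains a $q$-cube.

(ii) For every $q$-cube and every $\xi\in\{\pm1\}^q$, the vector $z_\xi=2^{-q/2}\sum_F\big(\prod_{i\in F}\xi_i\big)\chi_{\omega_F}$ satisfies $\|z_\xi\|_2=1$ and $\|z_\xi\|_1^2\leq e\,b\rho^{-q}$.
\end{lemma}

\begin{proof}
(i) Let $\beta\leq1$ be the density of $\Omega$. Then $(\beta/4)^{2^q}\geq b^{-1/2}$, so $\sqrt b\geq4^{2^q}\geq(2q+1)^{q+1}$. Starting from $\Omega_0=\Omega$, we construct sets $\Omega_{i+1}=\Omega_i\cap(\Omega_i-\nu_{i+1})$ whose densities satisfy $\beta_i\geq2(\beta/2)^{2^i}\geq2b^{-1/2}$ for $i\leq q$.

Given $\nu_1,\dots,\nu_i$, independence forbids at most $q^2(2q+1)^{q-1}\leq\sqrt b$ values of $\nu_{i+1}$, because multiplication by an integer in $[1,q]$ is at most $q$-to-one on $\mathbb{Z}_b$. The density of $\Omega_i\cap(\Omega_i-\nu)$ has average $\beta_i^2$ over $\nu\in\mathbb{Z}_b$. The forbidden values contribute at most $\beta_ib^{-1/2}\leq\beta_i^2/2$ to this average. So some allowed value gives $\beta_{i+1}\geq\beta_i^2/2$, as required. Finally, take any $\omega_0\in\Omega_q$.

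(ii) The frequencies $\omega_F$ are distinct, so $\|z_\xi\|_2=1$. Moreover,
\begin{equation}\label{prod}
|z_\xi(j)|=b^{-1/2}2^{-q/2}\prod_{i=1}^q|1+\xi_i\mathrm{e}(\nu_ij/b)|.
\end{equation}
We have the Fourier series
$$|1+\mathrm{e}(x)|=\frac4\pi+\frac8\pi\sum_{m\geq1}\frac{(-1)^{m+1}}{4m^2-1}\cos(2\pi mx).$$
Replacing the terms with $m>q$ by the absolute values of their coefficients gives a majorant $\psi$ of degree $q$ and mean $\frac4\pi(1+\frac1{2q+1})$. Bound each factor in (\ref{prod}) by $\psi(\nu_ij/b)$ or $\psi(\nu_ij/b+\frac12)$, according to the sign $\xi_i$. By independence, the average over $j$ of the resulting product equals the product of the means. Hence $\|z_\xi\|_1\leq\sqrt b\,(\sqrt8/\pi)^q e^{1/2}$.
\end{proof}

We now choose new blocks. Let $w=6600$ and $\sigma=\lfloor s/w\rfloor$, and let $q$ be the largest integer with $100\,wq2^q\leq\log s$. Set
$$b=\min\big\{\lfloor d/w\rfloor,\ \lfloor\sigma\rho^q/e\rfloor\big\},\qquad Q=\min\big\{\lfloor d/(bw)\rfloor,\ \lfloor\delta^{-2}\rfloor\big\},\qquad L=wQ.$$
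For $n\geq n_0$ we have $q\geq1$, $Q\geq1$ and $\sqrt s\leq b\leq s\log s$. The maximality of $q$ and the strict inequality $\rho>2^{0.3}$ give $\rho^q\geq c(\log s)^{0.3}$. Therefore
\begin{equation}\label{size}
d\geq bL\geq c\min\{d,\ \epsilon^{-2}(\log\log n)^{0.3}\log n\}.
\end{equation}

Divide the $L$ blocks into $Q$ groups of $w$ blocks. For each $\nu\in\mathbb{Z}_b^q$ and $\xi\in\{\pm1\}^q$, order the positions $j\in\{0,\dots,b-1\}$ by decreasing value of the right side of (\ref{prod}), breaking ties by index. Cut this list into consecutive sets $E_1,E_2,\dots$ of size $\sigma$, the last possibly smaller. The second family consists of all sets
$$\{lb+j:\ l\in P,\ j\in E_i\cup E_{i'}\},$$
where $P$ is a union of one or two groups and $\nu,\xi,i,i'$ are arbitrary. These sets have size at most $4w\sigma\leq4s$. Their number is at most $Q^2(2b)^qb^2\leq\epsilon^{-4}\exp(C\log s\log\log s)$. So the family is admissible for $n\geq n_0$. It covers every coordinate of every block.

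Fix such a set $P$ and a unit vector $u\in\mathbb{C}^L$ supported on $P$. For any of the partitions $(E_i)$ and any $z\in\mathbb{C}^b$, (\ref{rip}) gives
\begin{equation}\label{pieces}
|(u\otimes z)^*\Delta(u\otimes z)|\leq\delta\Big(\sum_i\|z1_{E_i}\|_2\Big)^2 .
\end{equation}
Taking $z=\chi_\omega$ yields the crude bound
\begin{equation}\label{crude}
\|(G_\omega-I)_P\|\leq\lceil b/\sigma\rceil\,\delta\leq2^q\delta\qquad\text{for all }\omega.
\end{equation}
Next take a $q$-cube and $z=z_\xi$, with its own partition. Every entry of $z_\xi$ on $E_{i+1}$ has modulus at most $\|z_\xi1_{E_i}\|_1/\sigma$. By Lemma \ref{cube}(ii) and the choice of $b$,
$$\sum_i\|z_\xi1_{E_i}\|_2\leq1+\|z_\xi\|_1/\sqrt\sigma\leq2.$$
Averaging over $\xi$ removes the cross terms between different frequencies, so (\ref{pieces}) gives
$$\Big|2^{-q}\sum_Fu^*(G_{\omega_F}-I)u\Big|=\big|\mathbb{E}_\xi(u\otimes z_\xi)^*\Delta(u\otimes z_\xi)\big|\leq4\delta .$$
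Hence neither of the two sets $\{\omega:\pm u^*(G_\omega-I)u>4\delta\}$ contains a $q$-cube. By Lemma \ref{cube}(i), each has density less than $4b^{-2^{-q-1}}\leq4e^{-25wq}$.

Let $u$ run over a $\frac14$-net of the unit sphere of $\mathbb{C}^P$ with at most $9^{4w}$ points. Then $\|(G_\omega-I)_P\|\leq8\delta$ outside a set of frequencies of density at most $8\cdot9^{4w}e^{-25wq}\leq4^{-q}$. Using (\ref{crude}) on that set, we obtain
$$\frac1b\sum_\omega\|(G_\omega-I)_P\|^2\leq65\,\delta^2 .$$

The matrix $G_\omega-I$ consists of $Q^2$ submatrices of size $w\times w$, each lying in some $(G_\omega-I)_P$. Since $Q\delta^2\leq1$,
$$\sum_\omega\|G_\omega\|_F^2\leq2bL+2\cdot65\,bQ^2w\delta^2\leq132\,bL.$$
Take $H_\omega$ from Lemmas \ref{avg} and \ref{toep}; the condition on the columns follows from (\ref{rip}). Applying $(\tr M)^2\leq\rank(M)\|M\|_F^2$ to the direct sum of the $H_\omega$ gives
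$$2k+b\geq\frac{(bL/5)^2}{132\,bL}=\frac{bL}{3300}.$$
As $b\leq bL/w=bL/6600$, we get $k\geq bL/13200$. Together with (\ref{size}) and (\ref{first}), this proves (\ref{mainineq}). \qed

\section{Proof of Theorem \ref{ext}}\label{secext}
We keep the parameters (\ref{par}) and note that $b_0\leq2\Lambda^+$. In each part we find at least $d/(2b)$ disjoint blocks of a common size $b\leq b_0$, and we retain $L$ of them, with $L$ as in (\ref{Ldef}). The set $X$ is built as in Step 1 from the unions of $2t$ retained blocks. Then (\ref{rip}) holds for $\Delta=A^TA-I$, so (\ref{short}) holds for every $V$ that satisfies $(*)$. It remains to choose the blocks and to find such a $V$ of small dimension. We write $y'$ for the restriction of a vector $y$ to the retained blocks.

\medskip
\textbf{Part A: Proof of inequality (\ref{extA}).}
Take $b=b_0$. A cycle of $S$ of length $N\geq b$ contains $\lfloor N/b\rfloor\geq N/(2b)$ disjoint blocks of the form $\{i,S(i),\dots,S^{b-1}(i)\}$. Identify such a block with $\mathbb{Z}_b$ through the exponent of $S$.

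Let $h$ and $\Pi$ be as in the proof of Lemma \ref{toep}. For $0\leq\tau<h$ we have $\Pi U_\tau y'=\Pi(S^\tau y)'$. For $y\in R$, this vector lies in
$$V_0=\operatorname{span}\{\Pi v':\ v\in R+SR+\dots+S^{h-1}R\}.$$
Since $S^jR+S^{j+1}R=S^j(R+SR)$, each summand after the first adds at most $r$ dimensions. Thus $\dim V_0\leq k+r(h-1)$. As in Lemma \ref{toep}, the space $V=V_0+U_hV_0$ satisfies $(*)$. Its dimension is at most $2k+rb\leq2(k+r\Lambda^+)$, and (\ref{extA}) follows from (\ref{short}).

\medskip
\textbf{Part B: Proof of inequality (\ref{extB}).}
Let $R$ be the invariant subspace, and let $\Gamma_1$ be a subgroup of $\Gamma$ of largest order subject to $|\Gamma_1|\leq b_0$. If $\Gamma_1=\Gamma$, let $S$ be the identity and put $b'=N=1$. Otherwise choose $S\in\Gamma\setminus\Gamma_1$, let $N$ be its order modulo $\Gamma_1$, and put $b'=\lfloor b_0/|\Gamma_1|\rfloor$. In this case $N|\Gamma_1|>b_0$ by maximality, so $b'\leq N$. In both cases $b=b'|\Gamma_1|$ satisfies
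$$\tfrac12\min\{g,b_0\}\leq b\leq b_0 .$$

The action is free, so each orbit of the group generated by $\Gamma_1$ and $S$ has $N|\Gamma_1|$ elements. It contains $\lfloor N/b'\rfloor$ disjoint blocks of the form
$$\{S^j\gamma(i):\ 0\leq j<b',\ \gamma\in\Gamma_1\},$$
and they cover at least half of the orbit. Identify such a block with $\Gamma_0=\mathbb{Z}_{b'}\times\Gamma_1$ through the pair $(j,\gamma)$.

Let $h=\lceil b'/2\rceil$, and let $\Pi$ keep the positions with $j\geq h-1$. For $y\in R$, $0\leq\tau<h$ and $\gamma\in\Gamma_1$, the invariance of $R$ gives
$$\Pi U_{(\tau,\gamma)}y'=\Pi(S^\tau\gamma y)'\in V_0:=\operatorname{span}\{\Pi v':\ v\in R\}.$$
For $h\leq\tau<b'$, conjugate $\Pi$ by $U_{(h,\mathrm{id})}$ as before. Then $V=V_0+U_{(h,\mathrm{id})}V_0$ satisfies $(*)$ and has dimension at most $2k$. Since $b/b_0\geq\frac14\min\{1,g/\Lambda^+\}$, inequality (\ref{extB}) follows from (\ref{short}). \qed

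\begin{remark}
Three questions are left open. First, for very large $d$ our bound is smaller, by a factor $\log(1/\epsilon)$, than the bound of \cite{FL} for Bernoulli generators. The same factor appears in Alon's bound for nearly orthogonal vectors \cite{Alon}, and we do not know whether it can be removed here. Second, we do not expect the exponent $0.3$, which comes from $\log_2(\pi^2/8)=0.302\ldots$, to be optimal, and we have not tried to optimize $c$ or $n_0$. Third, our bounds do not apply when the rows of the circulant matrix are widely scattered, or when the coordinates may be permuted after $X$ has been fixed.
\end{remark}

\end{document}
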